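\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\nph}{\textsf{NP}-hard}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{0.95\textwidth}{lX}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:}&#2\\\textbf{Question:}&#3\\\bottomrule
\end{tabularx}\end{center}}

\title{A Sharp Threshold for Interval Vetoes in Binary Networked Public Goods Games on Regular Networks without Four-Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be guaranteed to every player of a binary networked public goods game. Yang and Wang showed that egalitarian social welfare in these games is {\nph} to approximate within any factor. To measure how far this hardness extends, we let each player veto an interval of values for the number of investors around her. On arbitrary networks, intervals of two values already make it {\nph} to decide whether all vetoes can be respected. On $\Delta$-regular networks without $4$-cycles, there is a sharp threshold at $(\sqrt3/\pi)^{1/3}\Delta^{2/3}$ values. If the intervals are shorter by a constant factor and $\Delta$ is large, a profile respecting all vetoes always exists and can be found in expected polynomial time. If they may be longer by a constant factor, deciding its existence is {\nph} for all large $\Delta$ divisible by three, even on bipartite networks of arbitrarily large girth. Consequently, for these networks and degrees, the approximation threshold of egalitarian social welfare is $\Theta(\Delta^{2/3})$ when externalities are quadratic and costs do not exceed the largest marginal benefit.
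\end{abstract}

\section{Introduction}
In a binary networked public goods game (BNPG), each vertex of a network is a player who either invests in a public good or does not. A player's benefit is a function of her \emph{count}, the number of investors among herself and her neighbors. This function need not be monotone. For example, a firm may do well when few of its partners adopt a new standard and when most of them do, but badly when they are split.

\citet{YW} studied the problem of maximizing egalitarian social welfare (ESW), the payoff of the worst-off player. They showed that it is {\nph} to approximate within any factor, and they gave exact algorithms for two classes of tree-like networks. Some players in their reduction receive nothing at almost all of their possible counts. This leaves open how demanding the players must be for hardness to appear, and what can be guaranteed on networks that are far from trees in the sense of treewidth.

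We say that a player \emph{vetoes} the counts at which her benefit is below a target level, and we ask how many vetoes can be granted to all players at once. Let
\[\gamma^*=(\sqrt3/\pi)^{1/3}\approx0.82 .\]
We obtain the following results.
\begin{itemize}
\item On arbitrary networks, one veto per player can always be granted, whereas two consecutive vetoes make the problem {\nph} (Theorem~\ref{thm-general}).

\item For every $\gamma>\gamma^*$ and all large $\Delta$ divisible by three, the problem is {\nph} on $\Delta$-regular bipartite networks of arbitrarily large girth, even if each player vetoes one interval of at most $\gamma\Delta^{2/3}$ counts (Theorem~\ref{thm-hard}).

\item The constant cannot be lowered. Let $\gamma<\gamma^*$, let $\Delta$ be large, and let each player veto at most $\gamma\Delta^{2/3}$ counts that form a bounded number of intervals. Then on \emph{every} $\Delta$-regular network without $4$-cycles, a profile respecting all vetoes exists and can be found in expected polynomial time (Theorem~\ref{thm-exist}). The theorem also covers irregular networks with small neighborhood overlaps and large minimum degree. Its degree condition is tight up to a logarithmic factor when the overlaps and the number of intervals are bounded (Theorem~\ref{thm-degree}).

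\item With quadratic externalities and zero costs, ESW is {\nph} to approximate within any factor (Corollary~\ref{cor-general}). On $\Delta$-regular networks without $4$-cycles, for large $\Delta$, it has a randomized $O(\Delta^{2/3})$-approximation, even with costs up to the largest marginal benefit. Improving on this order is {\nph} when three divides $\Delta$ (Theorem~\ref{thm-approx}).
\end{itemize}
We do not determine the threshold for veto sets that consist of arbitrarily many intervals.

\medskip
{\bf Related Works.}
The algorithmic study of BNPGs began with \citet{Yu}. Most later work concerns equilibria, including their parameterized complexity \citep{MD} and their complexity under a fixed best-response pattern \citep{GN,KS}. The only earlier result known to us on approximating ESW in BNPGs is that of \citet{YW}. Vertex sets with prescribed neighborhood counts were studied by \citet{Knop} under structural parameters, and by \citet{CJ} for counts modulo an integer. If one selects edges instead of vertices, every vertex can veto about half of its possible degrees \citep{SV}.

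An interval veto removes a plank from the hypercube of profiles, so our question is a sparse, discrete relative of the plank problem \citep{Bang,Ball}. The closest techniques come from lower bounds for slicing the hypercube \citep{YY,Klein}. We borrow Klein's idea of biasing a product distribution by a random combination of the normal vectors, and the exponent $2/3$ in his bound comes from the same balance as ours. Another relative is the binary perceptron, whose constraints are random halfspaces. \citet{KR} used weighted majorities to find solutions, and the capacity at large margin $\kappa$ is asymptotically $2/(\pi\kappa^2)$ \citep{Stojnic,LSZ}. The Gaussian quantity behind that constant appears below at density $1/2$. In our positive result, however, both the network and the vetoes are worst-case, and the investment densities have to be chosen locally.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. Let $G=(V,E)$ be an undirected graph with $n$ vertices and at least one edge. The closed neighborhood of $v$ is $N[v]$, and we put
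\[n_v=|N[v]|,\qquad D=\max_v n_v,\qquad \lambda=\max_{u\ne v}|N[u]\cap N[v]|.\]
We call $\lambda$ the \emph{overlap} of $G$. We always have $\lambda\ge2$, and $\lambda\le3$ if $G$ has no $4$-cycle. The girth of $G$ is the length of a shortest cycle. For $x\in\mathbb R^V$, we denote by $\bar x_v$ the average of $x_u$ over $u\in N[v]$.

A BNPG on $G$ gives each player $v$ an externality function $g_v:\{0,\dots,n_v\}\to\mathbb Q_{\ge0}$ and a rational cost $c(v)\ge0$. A profile is the set $\s\subseteq V$ of investors. The \emph{count} of $v$ is $|N[v]\cap\s|$. Her payoff is the value of $g_v$ at her count, less $c(v)$ if $v\in\s$. The ESW of $\s$ is the minimum payoff, and \prob{ESWC} is the problem of computing a profile of maximum ESW.

\medskip
{\bf Problem formulation.}
With zero costs, a profile has ESW at least $q$ exactly when the count of each $v$ avoids the set $\{t:g_v(t)<q\}$. Hence the decision version of \prob{ESWC} with zero costs is the following problem.

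\EP{Veto-Free Profile (VFP)}
{A network $G$ and a set $F_v\subseteq\{0,\dots,n_v\}$ for each player $v$.}
{Is there a \emph{veto-free} profile, that is, one in which no player $v$ has her count in $F_v$?}

For $\gamma>0$ and an integer $k\ge1$, an instance is \emph{$(\gamma,k)$-bounded} if every $F_v$ is a union of at most $k$ intervals of integers and $|F_v|\le\gamma n_vD^{-1/3}$. On a $\Delta$-regular network this bound is $\gamma(\Delta+1)^{2/3}$.

\medskip
{\bf A hard problem.}
Both of our reductions start from the problem below, which is {\nph} \citep{DD}.

\EP{Not-All-Equal Satisfiability (NAE)}
{A family of clauses, each consisting of three distinct unnegated variables, such that every variable occurs in exactly four clauses.}
{Is there an assignment under which every clause has a true variable and a false variable?}

{\bf Probabilistic tools.}
Let $\Gamma$ be a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$. Define $I(p)=\varphi(\Phi^{-1}(p))$ for $0<p<1$, and $I(p)=0$ otherwise. This function is continuous, it is smaller than $0.4$, and $I(p)=I(1-p)$. Substituting $p=\Phi(\theta)$ gives
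\begin{equation}\label{eq-constant}
6\int_0^1I(p)^2\,dp=6\int_{\mathbb R}\varphi(\theta)^3\,d\theta=\frac{\sqrt3}{\pi}=(\gamma^*)^3 .
\end{equation}
We use four known results.
\begin{description}
\item[(P1)] There is an absolute constant $C_0$ with the following property. If $Y$ has variance $\sigma^2$ and is a sum of independent mean-zero variables of absolute value at most $b$, then $|\E f(Y)-\E f(\sigma\Gamma)|\le C_0b$ for every $1$-Lipschitz function $f$. This is the $L^1$ Berry--Esseen theorem; see \citet{Goldstein}.

\item[(P2)] If $Z$ is a function of $N$ independent variables and changing any one of them changes $Z$ by at most $b$, then $\Pr[Z\ge\E Z+t]\le\exp(-2t^2/(Nb^2))$ for $t>0$ \citep{McD}.

\item[(P3)] Consider $N$ Boolean functions of independent variables, where each variable is read by at most $\lambda$ of the functions. Their average differs from its expectation by at least $t>0$ with probability at most $2\exp(-2t^2N/\lambda)$ \citep{GLSS}.

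\item[(P4)] Consider $n$ events determined by independent variables. Suppose that each has probability at most $1/(eL)$ and shares variables with fewer than $L$ other events, where $L\ge2$ is an integer. Then repeatedly resampling the variables of an event that holds leads to an outcome where none holds, after at most $n$ resamplings in expectation \citep{MT}.
\end{description}

\section{Vetoes in General}
We begin with arbitrary networks, where the boundary is easy to locate. The first statement below is included for comparison; its existence claim also follows from the Combinatorial Nullstellensatz \citep{Alon}.

\begin{theorem}\label{thm-general}
If $|F_v|\le1$ for all $v$, a veto-free profile exists and can be computed in polynomial time. If each $F_v$ is empty or consists of two consecutive integers, \prob{VFP} is {\nph}. For every fixed $m\ge4$, this holds on bipartite networks with all degrees between $m$ and $3m$.
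\end{theorem}

\begin{proof}
For the first statement, start with no investors. As long as some player's count is vetoed, let that player invest. Counts never decrease, so her count stays above her vetoed value from then on. Thus no player is selected twice, and the process ends with a veto-free profile.

For the second statement, take an \prob{NAE} instance. For each variable we create a \emph{block} of $m$ players who veto nothing. A \emph{$j$-checker} on a set $U$ is a new player who is adjacent exactly to $U$ and vetoes $\{j,j+1\}$. She has an action that avoids her vetoes if and only if the number of investors in $U$ is not $j$. On each block we put a $j$-checker for every $j\in[m-1]$. For each clause we put a $0$-checker and a $3m$-checker on the union of its three blocks. The degrees are $m$, $m+7$ and $3m$.

The checkers are pairwise nonadjacent. Hence the actions of the block players extend to a veto-free profile if and only if each block acts unanimously and no clause has three blocks that act alike.
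\end{proof}

Give each $j$-checker the externality function $(t-j)(t-j-1)$ and each block player the constant function $1$. With zero costs, the maximum ESW is positive if and only if the \prob{NAE} instance is satisfiable. This gives the following corollary.

\begin{corollary}\label{cor-general}
\prob{ESWC} is {\nph} to approximate within any factor, even if all costs are zero and all externality functions are polynomials of degree at most two.
\end{corollary}

\section{Networks with Large Girth}
The above reduction uses many checkers with identical neighborhoods. In this section we exclude all short cycles and prove our main lower bound.

\begin{theorem}\label{thm-hard}
For every $\gamma>\gamma^*$ there are $K>0$ and $\zeta\in(0,1)$ with the following property. Fix positive integers $\Delta$, $d$ and $\ell$ such that $K\Delta^{2/3}\le d\le\Delta$ and $3$ divides $d$. Then \prob{VFP} is {\nph} on $(\gamma,1)$-bounded instances whose network is bipartite, has girth greater than $\ell$, and has degree $\Delta$ on one side and $d$ on the other.

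Moreover, it is {\nph} to distinguish such instances with no veto-free profile from those with a profile in which each player's count differs from all her vetoed counts by at least $\zeta d$.
\end{theorem}

A \emph{window} is an open real interval $(\alpha,\alpha+\eps)$, where $\eps$ will be of order $\Delta^{-1/3}$. For a list of windows with left endpoints $\alpha_j$, the \emph{load} at $p$ is
\[\Lambda(p)=\sum_j(p-\alpha_j)_+\,(\alpha_j+\eps-p)_+ .\]
The idea is as follows. A quantity with mean $p$ that avoids the $j$th window has variance at least the $j$th term of this sum. In a random network, an investor set of density $p$ can supply a total variance of only about $I(p)^2$. Each window contributes $\eps^3/6$ to the integral of the load. So $\Delta$ windows can exclude all densities once $\Delta\eps^3>6\int_0^1I^2$, which by~\eqref{eq-constant} means $\eps>\gamma^*\Delta^{-1/3}$. We first place the windows.

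\begin{lemma}\label{lem-windows}
Fix $\eta\in(0,1/10)$ and an interval $P=[p_0,p_1]\subseteq[0,1]$. For all sufficiently small $\eps$, there is a list of windows with left endpoints in $[p_0-\eps,p_1]$ such that
\begin{enumerate}
\item[(i)] $\Lambda(p)\ge(I(p)+\eta)^2$ for all $p\in P$;
\item[(ii)] every real number lies in at most $7\eps^{-2}$ windows; and
\item[(iii)] the list has length $\eps^{-3}\bigl(6\int_P(I+2\eta)^2+o(1)\bigr)$ as $\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\lceil1/\eps\rceil$. For every integer multiple $\alpha$ of $\eps/T$ in $[p_0-\eps,p_1]$, take
$\lceil6(I(\alpha)+2\eta)^2/(T\eps^2)\rceil$ copies of $(\alpha,\alpha+\eps)$.
As $I+2\eta<1$, every real lies in at most $6\eps^{-2}+T$ windows, which gives (ii). The rounding adds $O(\eps^{-2})$ windows in total, so (iii) follows by passing to a Riemann sum.

Let $p\in P$. All $T$ multiples $\alpha$ in $(p-\eps,p]$ are used, and the sum of $(p-\alpha)(\alpha+\eps-p)$ over them is $(1+o(1))T\eps^2/6$. Since $I$ is uniformly continuous, $\Lambda(p)\ge(1-o(1))(I(p)+2\eta)^2$ uniformly in $p$. This gives (i).
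\end{proof}

Let $d$ be a multiple of $3$, let $m$ be a multiple of $d$, and let $\kappa\in\{1,3\}$. The set $W=[m]\times[\kappa]$ consists of the \emph{strata} $[m]\times\{i\}$. A \emph{layer} on $W$ is a partition into $\kappa m/d$ labeled \emph{groups}, each containing exactly $d/\kappa$ elements of each stratum. The \emph{density} of $S$ in a set $U$ is $|S\cap U|/|U|$. Suppose that each window of a list has its own layer. We say that $S\subseteq W$ \emph{escapes} if there is no group in which the density of $S$ lies in the window of that group's layer.

\begin{lemma}\label{lem-escape}
Fix $\eta>0$, a sufficiently small $\eps$ in terms of $\eta$, and $d\ge200\eta^{-4}\eps^{-2}$. Fix a set $P\subseteq[0,1]$ and a list of windows satisfying (i) and (ii). Choose their layers independently and uniformly at random. Then, as $m\to\infty$, the probability that some set whose density in $W$ belongs to $P$ escapes is $e^{-\Omega(m)}$.
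\end{lemma}

\begin{proof}
Let $M=|W|$, and fix one of the at most $M+1$ possible densities $p\in P$. Let $J$ index the windows containing $p$, so that $1\le|J|\le7\eps^{-2}$. For $j\in J$ put $x_j=p-\alpha_j$ and $y_j=\alpha_j+\eps-p$. Let $\sigma=\sqrt{\Lambda(p)}$. Then $\sigma^2=\sum_{j\in J}x_jy_j$ and $\sigma\ge I(p)+\eta$.

Suppose that a set $S$ of density $p$ escapes. Each group of a layer $j\in J$ is either \emph{high}, with density at least $p+y_j$, or \emph{low}, with density at most $p-x_j$. Both kinds occur because the average density is $p$. In particular, $0<p<1$. The labels of the high groups in all these layers can be chosen in at most
\begin{equation}\label{eq-labels}
2^{|J|M/d}\le\exp(\eta^4M/28)
\end{equation}
ways. Fix one choice. Let $U_j$ be the union of the groups of layer $j$ with the chosen labels. The number $q_j=|U_j|/M\in(0,1)$ depends only on the choice of labels.

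We first derive a consequence that does not mention $S$. We have
\[
\frac1M\sum_{u\in S}\bigl(\mathbf 1_{U_j}(u)-q_j\bigr)
=\frac{|S\cap U_j|}M-pq_j
=p(1-q_j)-\frac{|S\setminus U_j|}M\ge r_j,
\]
where $r_j=\max\{q_jy_j,(1-q_j)x_j\}$. Put $w_j=x_jy_j/r_j$. From $(x_j+y_j)r_j\ge x_jy_j$ and $r_j^2\ge q_j(1-q_j)x_jy_j$ we get
\begin{equation}\label{eq-weights}
w_j\le\eps\qquad\text{and}\qquad w_j^2q_j(1-q_j)\le x_jy_j .
\end{equation}
Define $Y_u=\sum_{j\in J}w_j(\mathbf 1_{U_j}(u)-q_j)$, so that $\sum_{u\in S}Y_u\ge M\sigma^2$. Let $\theta=\Phi^{-1}(1-p)$ and
\[\mu=\E(\sigma\Gamma-\sigma\theta)_+=\sigma\bigl(I(p)-\theta p\bigr),\qquad
Z=\sum_{u\in W}(Y_u-\sigma\theta)_+ .\]
Then
\begin{equation}\label{eq-large}
Z\ge\sum_{u\in S}(Y_u-\sigma\theta)\ge M(\sigma^2-\sigma\theta p)
=M\bigl(\mu+\sigma(\sigma-I(p))\bigr)\ge M(\mu+\eta^2).
\end{equation}

We now bound the probability that $Z\ge M(\mu+\eta^2)$ for the fixed $p$ and labels. The intersections of the sets $U_j$ with the strata are independent uniformly random subsets of sizes $q_jm$. Consider instead the model in which each $u$ joins each $U_j$ independently with probability $q_j$. Our distribution is this model conditioned on $\kappa|J|$ independent binomial variables being equal to their means. An integer mean of a binomial variable is a mode, so this condition has probability at least $(m+1)^{-\kappa|J|}$.

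In the independent model, \eqref{eq-weights} shows that $Y_u$ is a sum of independent mean-zero variables of absolute value at most $\eps$, with variance $\sigma_0^2\le\sigma^2$. By (P1) and Jensen's inequality,
\[\E(Y_u-\sigma\theta)_+\le\E(\sigma_0\Gamma-\sigma\theta)_++C_0\eps\le\mu+\eta^2/2 .\]
Changing one of the $M|J|$ memberships changes $Z$ by at most $\eps$. By (P2), the probability that $Z\ge M(\mu+\eta^2)$ is at most
\[\exp\Bigl(-\frac{\eta^4M}{2|J|\eps^2}\Bigr)\le\exp(-\eta^4M/14).\]
By \eqref{eq-labels} and \eqref{eq-large}, the probability in the lemma is at most $m^{O(1)}\exp(-\eta^4M/28)$.
\end{proof}

Now take a family of layers, some on $[m]\times[1]$ and some on $[m]\times[3]$. Its \emph{folded graph} is the bipartite multigraph whose vertices are the elements of $[m]$ and the groups of all layers. For each layer and each element $(a,i)$ of its ground set, there is an edge between $a$ and the group containing $(a,i)$. We call a cycle \emph{short} if its length is at most $\ell$, where two parallel edges form a cycle of length two. The next lemma is a standard switching argument.

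\begin{lemma}\label{lem-girth}
Fix $d$, $\ell$ and the number of layers of each kind. For independent uniformly random layers and large $m$, the folded graph has no short cycle with probability at least $m^{-O(1)}$.
\end{lemma}

\begin{proof}
There are $O(m^{2j})$ possible cycles of length $2j$. Each prescribes the groups of $2j$ distinct pairs of a layer and an element, and so it occurs with probability $O(m^{-2j})$. By Markov's inequality there is a constant $L$ such that at least half of all outcomes have at most $L$ short cycles.

Take such an outcome and an edge $e$ on a short cycle. The degrees are bounded. Hence, for large $m$, some edge $e'$ of the same layer and stratum lies on no short cycle and is at distance greater than $\ell$ from $e$. Exchange the groups of the two corresponding elements. This replaces $e$ and $e'$ by two new edges and destroys the cycles through $e$.

No short cycle is created. One that used exactly one new edge would contain a short old path from $e$ to $e'$. One that used both new edges would contain either such a path or a path that forms a short cycle with $e'$. Therefore at most $L$ exchanges remove all short cycles. Each resulting outcome arises in this way from at most $m^{O(L)}$ outcomes, and all outcomes are equally likely.
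\end{proof}

We can now give the reduction.

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
Fix $\gamma_1\in(\gamma^*,\gamma)$. By~\eqref{eq-constant} we can choose $\eta\in(0,1/10)$ such that
\[6\int_0^1(I+2\eta)^2+48\eta<\gamma_1^3 .\]
Put $\zeta=\eta/2$ and $\eps=\gamma_1\Delta^{-1/3}$. The assumptions imply $\Delta\ge K^3$. By taking $K$ large, we may assume that $\eps$ is small, that $\eps d$ is large, and that $d\ge200\eta^{-4}\eps^{-2}$.

Let $A$ be the list given by Lemma~\ref{lem-windows} for $[\eta,1-\eta]$. Let $B$ be the concatenation of the lists for $[0,\eta]$ and $[1-\eta,1]$. Windows from these two lists are disjoint, so $B$ satisfies (i) and (ii) for $[0,\eta]\cup[1-\eta,1]$. By (iii) and the choice of $\eta$,
\[|A|+4|B|\le\gamma_1^3\eps^{-3}=\Delta .\]

The \emph{variable gadget} has $\Delta-4|B|$ layers on $[m]\times[1]$. Of these, $|A|$ carry the windows of $A$ and the others carry no window. There are also ten \emph{clause gadgets}, each with $|B|$ layers on $[m]\times[3]$ carrying the windows of $B$. By Lemmas~\ref{lem-escape} and~\ref{lem-girth}, for some $m$ the eleven gadgets can be chosen so that
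\begin{itemize}
\item no set with density in $[\eta,1-\eta]$ escapes in the variable gadget;
\item no set with density in $[0,\eta]\cup[1-\eta,1]$ escapes in a clause gadget; and
\item the folded graph of all their layers together has no short cycle.
\end{itemize}
The gadgets depend only on $\gamma$, $\Delta$, $d$ and $\ell$. They are therefore constants of the reduction, which is deterministic.

Take an \prob{NAE} instance. Each clause shares a variable with at most nine others. We color the clauses greedily with ten colors so that clauses sharing a variable get different colors. For each variable we create a block of $m$ players who veto nothing, and we place a copy of the variable gadget on it. For each clause we place a copy of the clause gadget of its color on its three blocks, one stratum on each block. For every group of every copy we create a \emph{checker}, adjacent exactly to the $d$ members of the group. If her layer carries the window $(\alpha,\alpha+\eps)$, she vetoes the counts $t$ with
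\[\alpha d<t<(\alpha+\eps)d+1 .\]
Otherwise she vetoes nothing.

The network is bipartite. Block players have degree $\Delta$ and checkers have degree $d$. Each veto set is an interval of at most $\eps d+2\le\gamma(d+1)(\Delta+1)^{-1/3}$ counts, so the instance is $(\gamma,1)$-bounded.

To check the girth, map each block player to her index in $[m]$, each checker to her group, and each edge to the corresponding edge of the folded graph. Distinct edges at a checker have distinct images. The same is true at a block player, because her four clauses have different colors. So a cycle of the network maps to a closed walk that never uses the same edge twice in succession. Such a walk contains a cycle. Hence the network has no short cycle.

It remains to relate satisfying assignments to profiles.

$(\Rightarrow)$ Given a satisfying assignment, let exactly the players in the blocks of true variables invest. A checker of a variable gadget has count $0$ or $d$, while her vetoes lie between $(\eta-\eps)d$ and $(1-\eta+\eps)d+1$. A checker of a clause gadget has count $d/3$ or $2d/3$, while her vetoes lie below $(\eta+\eps)d+1$ or above $(1-\eta-\eps)d$. In each case her count differs from all her vetoed counts by at least $\zeta d$.

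$(\Leftarrow)$ Let $\s$ be veto-free. If the density of $\s$ in a group were in the window of its layer, the checker of that group would have a vetoed count under either of her actions. Hence the investing block players escape in every copy of every gadget. In particular, the density of $\s$ in each block is below $\eta$ or above $1-\eta$. Make the variable false in the first case and true in the second. If a clause had three equal values, the density in the union of its blocks would lie in $[0,\eta]\cup[1-\eta,1]$, which its gadget excludes.
\end{proof}

\section{Networks with Small Overlap}
We now show that the constant in Theorem~\ref{thm-hard} is best possible. Below it, every instance with small overlap and large enough degrees has a veto-free profile.

\begin{theorem}\label{thm-exist}
For every $\gamma\in(0,\gamma^*)$ there is $K>0$ with the following property. If a $(\gamma,k)$-bounded instance satisfies
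\[n_v\ge Kk^2\lambda D^{2/3}\ln D\qquad\text{for all }v\in V,\]
then it has a veto-free profile. Moreover, such a profile can be computed in expected polynomial time.
\end{theorem}

The algorithm has two stages. The first raises the players' investment probabilities until the variance needed around each player is affordable. In the second, each player whose expected count is close to a veto draws a random target, and her neighbors jointly move her count to that target.

We fix some notation for the proof. By~\eqref{eq-constant}, there is a rational $\eta\in(0,1/10)$ such that $\gamma+2\eta<1$ and
\begin{equation}\label{eq-eta}
\frac{(\gamma+2\eta)^3}{6}+\eta<(1-6\eta)\int_\eta^{1-2\eta}I^2 .
\end{equation}
Constants hidden in $O(\cdot)$ depend only on $\eta$, and $K$ is large in terms of $\eta$. Put $\eps=D^{-1/3}$ and $\omega=\eta/(k\lceil D^{1/3}\rceil)$. Since $n_v\le D$ and $\lambda\ln D\ge1$, we have
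\begin{equation}\label{eq-small}
k\eps\le\frac1K\qquad\text{and}\qquad\frac{\eta\eps}{2k}\le\omega\le\frac{\eta\eps}{k}.
\end{equation}

Let $F_v'=\{t/n_v:t\in F_v\}$, and let $Z_v$ be the set of reals at distance less than $\omega$ from $F_v'$. The components of $Z_v$ are open intervals of total length at most $|F_v|/n_v+2k\omega\le(\gamma+2\eta)\eps<\eps$. Define $h_v(z)=(z-\alpha)(\beta-z)$ if $z$ lies in a component $(\alpha,\beta)$, and $h_v(z)=0$ otherwise. Let $H_v(z)=\int_{-\infty}^zh_v$. A component contributes $(\beta-\alpha)^3/6$ to the full integral, so
\begin{equation}\label{eq-budget}
0\le H_v(z)\le\frac{(\gamma+2\eta)^3}{6D}\qquad\text{for all }z.
\end{equation}
Given $p\in[0,1]^V$, we call $v$ \emph{endangered} if $\bar p_v$ is at distance less than $\omega/2$ from $F_v'$. We put $a_v(p)=h_v(\bar p_v)$ if $v$ is endangered, and $a_v(p)=0$ otherwise.

\begin{lemma}\label{lem-raise}
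One can compute in polynomial time a vector $p\in[\eta,1-\eta]^V$ and a vector $\psi\in\mathbb Q_{>0}^V$ such that
\[\sum_{v\in N[u]}a_v(p)\,\bar\psi_v\le(1-3\eta)I(p_u)^2\,\psi_u\qquad\text{for all }u\in V.\]
\end{lemma}

\begin{proof}
Let $\delta=\eta\omega/2$ and $\delta'=\delta/\lceil nD/\eta\rceil$. We start with $p_u=\eta$ for all $u$ and work in rounds. In each round, we compute rationals $R_u$ of bounded size between $(1-4\eta)I(p_u)^2$ and $(1-3\eta)I(p_u)^2$. We define a nonnegative matrix $Q$ by
\[(Q\psi)_u=\frac1{R_u}\sum_{v\in N[u]}a_v(p)\,\bar\psi_v .\]
By linear programming, we search for $\psi\ge0$ with $\sum_u\psi_u=1$ and $Q\psi\ge\psi$.

If there is none, the spectral radius of $Q$ is less than one, because by the Perron--Frobenius theorem it is an eigenvalue with a nonnegative eigenvector. Then $\psi=(\mathrm{Id}-Q)^{-1}\mathbf 1=\sum_{j\ge0}Q^j\mathbf 1$ is positive and satisfies $Q\psi\le\psi$. We output $p$ and $\psi$.

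Otherwise, we rescale $\psi$ so that its largest entry is $1$. We increase each $p_u$ by $\delta\psi_u$, rounded down to a multiple of $\delta'$. At least one entry increases by exactly $\delta$.

We claim that after $i$ such increases, every $u$ satisfies $p_u<1-2\eta$ and
\begin{equation}\label{eq-invariant}
(1-6\eta)\int_\eta^{p_u}I^2\le\sum_{v\in N[u]}H_v(\bar p_v)+iD\delta' .
\end{equation}
This holds for $i=0$. Consider an increase starting from a vector $p$ that satisfies the claim. The new entries are at most $1-\eta$. On $[\eta,1-\eta]$ the function $I$ is positive and uniformly continuous, and $\delta\le1/K$. Hence $I(z)^2\le I(p_u)^2/(1-\eta)$ for $z\in[p_u,p_u+\delta]$. So the left side of~\eqref{eq-invariant} grows by at most
\[\frac{1-6\eta}{1-\eta}\,I(p_u)^2\,\delta\psi_u .\]

If $v$ is endangered and $(\alpha,\beta)$ is the component containing $\bar p_v$, then $\beta-\bar p_v\ge\omega/2=\delta/\eta$. Hence $h_v\ge(1-\eta)a_v(p)$ on $[\bar p_v,\bar p_v+\delta]$. The last inequality is trivial if $v$ is not endangered. The increase of $\bar p_v$ is nonnegative and lies between $\delta\bar\psi_v-\delta'$ and $\delta$. Since $a_v(p)\le1$ and $Q\psi\ge\psi$, the sum in~\eqref{eq-invariant} grows by at least
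\[(1-\eta)\delta\sum_{v\in N[u]}a_v(p)\bar\psi_v-D\delta'
\ \ge\ (1-\eta)(1-4\eta)I(p_u)^2\,\delta\psi_u-D\delta' .\]
As $(1-\eta)^2(1-4\eta)\ge1-6\eta$, inequality~\eqref{eq-invariant} is preserved.

All entries are still at most $1$, so the number $i$ of increases is at most $n/\delta$, and $iD\delta'\le\eta$. By~\eqref{eq-budget}, the right side of~\eqref{eq-invariant} is at most $(\gamma+2\eta)^3/6+\eta$. Now~\eqref{eq-eta} shows that the new entries are smaller than $1-2\eta$, which proves the claim.

Thus there are at most $n/\delta$ increases. Each $p_u-\eta$ is always a multiple of $\delta'$, so every round takes polynomial time.
\end{proof}

The next lemma lets one player pass on many small requests at once, each at full strength. This is where $I(p)^2$ enters the algorithm.

\begin{lemma}\label{lem-response}
Let $p\in[\eta,1-\eta]$. Let $Y$ be a sum of at most $D$ independent mean-zero variables $X_i$, each taking at most two rational values and satisfying $|X_i|\le2\eps$. If $\operatorname{Var}Y\le(1-3\eta)I(p)^2$, there is a function $f:\mathbb R\to[0,1]$ such that
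\[\E[f(Y)\mid X_i]=p+X_i+O(\eps^2)\qquad\text{for every }i.\]
Its values can be computed within $O(\eps^2)$ in polynomial time.
\end{lemma}

\begin{proof}
Let $\sigma^2=\operatorname{Var}Y$, $\rho=(1-\eta)I(p)$ and $\theta=\Phi^{-1}(p)$. Define
\[f_0(y)=\Phi\Bigl(\frac{y+\rho\theta}{\sqrt{\rho^2-\sigma^2}}\Bigr).\]
Since $\rho^2-\sigma^2\ge\eta I(p)^2$, the first two derivatives of $f_0$ are $O(1)$. Adding independent Gaussians gives $\E f_0(\sigma\Gamma+y)=\Phi(\theta+y/\rho)$. At $y=0$ this expression has value $p$ and derivative $1/(1-\eta)$. Applying (P1) to $f_0$ and $f_0'$, we get
\[\mu_0:=\E f_0(Y)=p+O(\eps),\qquad\mu_1:=\E f_0'(Y)=\frac1{1-\eta}+O(\eps).\]
Put $f=p+(f_0-\mu_0)/\mu_1$. Then $\E f(Y)=p$, $\E f'(Y)=1$ and $f''=O(1)$. Moreover, $f$ differs by $O(\eps)$ from $(1-\eta)f_0+\eta p$, whose values lie in $[\eta^2,1-\eta^2]$. So $f$ takes values in $[0,1]$.

Write $Y=Y'+X_i$. By Taylor's theorem and independence,
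\[\E[f(Y)\mid X_i]=\E f(Y')+X_i\,\E f'(Y')+O(\eps^2).\]
Averaging over $X_i$ shows that $\E f(Y')=p+O(\eps^2)$. Also $\E f'(Y')=1+O(\eps)$. The required estimate follows.

Finally, rounding each $X_i$ to a multiple of $D^{-2}$ changes $Y$ by at most $1/D=\eps^3$. The rounded sum takes polynomially many values, and dynamic programming gives its distribution. So $\mu_0$, $\mu_1$ and the values of $f$ can be computed to the stated precision.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exist}]
Compute $p$ and $\psi$ by Lemma~\ref{lem-raise}. We define independent variables $\xi_v$ for $v\in V$. If $v$ is not endangered, then $\xi_v=0$. Otherwise, let $(\alpha,\beta)$ be the component of $Z_v$ containing $\bar p_v$, and let $\xi_v$ be the mean-zero variable with values $\alpha-\bar p_v$ and $\beta-\bar p_v$. In both cases $|\xi_v|\le\eps$, $\operatorname{Var}\xi_v=a_v(p)$, and
\begin{equation}\label{eq-target}
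\bar p_v+\xi_v\text{ is at distance at least }\omega/2\text{ from }F_v' .
\end{equation}

Next we distribute $\xi_v$ over $N[v]$. For $u\in N[v]$, let $z_{vu}=\psi_u/\bar\psi_v$. These numbers have average $1$, so the numbers $(3-z_{vu})_+/2$ have average at least $1$. Let $b_{vu}$ be the latter numbers divided by their average. Since $z(3-z)^2\le4$ on $[0,3]$, we have
\begin{equation}\label{eq-b}
\frac1{n_v}\sum_{u\in N[v]}b_{vu}=1,\qquad0\le b_{vu}\le\frac32,\qquad b_{vu}^2\le\frac{\bar\psi_v}{\psi_u}.
\end{equation}
Put $Y_u=\sum_{v\in N[u]}b_{vu}\xi_v$. By~\eqref{eq-b} and Lemma~\ref{lem-raise}, $\operatorname{Var}Y_u\le(1-3\eta)I(p_u)^2$. Let $f_u$ be the function given by Lemma~\ref{lem-response} for $p_u$ and $Y_u$. Using her own random bits, player $u$ invests with probability $f_u(Y_u)$, computed within $O(\eps^2)$.

Fix a player $v$ and condition on $\xi_v$. Each $u\in N[v]$ then invests with probability $p_u+b_{vu}\xi_v+O(\eps^2)$. By~\eqref{eq-b}, the expected fraction of investors in $N[v]$ is $\bar p_v+\xi_v+O(\eps^2)$. By~\eqref{eq-small}, the error term is at most $\omega/4$. Hence, by~\eqref{eq-target}, the count of $v$ is vetoed only if this fraction differs from its expectation by at least $\omega/4$.

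Among the actions of the players in $N[v]$, a variable $\xi_w$ with $w\ne v$ affects only those of the at most $\lambda$ players in $N[v]\cap N[w]$. A player's own random bits affect only her action. By (P3), \eqref{eq-small} and the degree assumption, the count of $v$ is vetoed with probability at most
\[2\exp\Bigl(-\frac{\omega^2n_v}{8\lambda}\Bigr)\le2D^{-\eta^2K/32}\le\frac1{eD^4}.\]
The bound holds for each value of $\xi_v$, and so it holds without the conditioning.

This event is determined by the variables of players within distance two of $v$. It therefore shares variables only with the events of players within distance four, and there are fewer than $D^4$ other such players. Now (P4) yields a veto-free profile in expected polynomial time.
\end{proof}

In terms of the game, Theorem~\ref{thm-exist} gives the following guarantee. Assume its degree condition, and assume that every set $\{t:g_v(t)<q\}$ is a union of at most $k$ intervals. Then all players can simultaneously receive an external benefit at least as large as the $(\lfloor\gamma n_vD^{-1/3}\rfloor+1)$th smallest entry of $g_v(0),\dots,g_v(n_v)$.

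Theorem~\ref{thm-general} shows that the dependence on the overlap cannot be dropped. The exponent $2/3$ in the degree condition is also necessary.

\begin{theorem}\label{thm-degree}
Let $d=d(\Delta)$ satisfy $d/\Delta^{1/3}\to\infty$ and $d/\Delta^{2/3}\to0$. For every $\gamma>0$ and all large $\Delta$, there is a $(\gamma,1)$-bounded instance with no veto-free profile whose network has degrees $d$ and $\Delta$ and has no $4$-cycle.
\end{theorem}

\begin{proof}
Take a prime $q\ge\Delta$ and sets $X,A\subseteq\mathbb F_q$ of sizes $d$ and $\Delta$. The network is the incidence graph of the $dq$ points of $X\times\mathbb F_q$ and the $\Delta q$ lines with slope in $A$. Lines have degree $d$, points have degree $\Delta$, and there is no $4$-cycle.

Let $r=\lfloor\Delta/d\rfloor$. Partition $\{0,\dots,d\}$ into $r$ possibly empty intervals of size at most $\lceil(d+1)/r\rceil$. Each line independently picks one of them uniformly at random and vetoes $t$ and $t+1$ for every $t$ in it. Points veto nothing. Each veto set has size $O(d^2/\Delta+1)=o(d\Delta^{-1/3})$.

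Fix a set of investing points. It extends to a veto-free profile only if no line picks the interval containing its number of investing points. This has probability $(1-1/r)^{\Delta q}\le e^{-dq}$. There are only $2^{dq}$ sets of points, so some choice of vetoes excludes all of them.
\end{proof}

\section{Games with Quadratic Externalities}
We finally return to the approximation of ESW. We call a BNPG \emph{quadratic} if every $g_v$ is a polynomial of degree at most two on its domain and
\[c(v)\le\max_{0\le t<n_v}|g_v(t+1)-g_v(t)| .\]
A player who violates this inequality would find investing strictly dominated. By Corollary~\ref{cor-general}, ESW in quadratic games is {\nph} to approximate within any factor on arbitrary networks. The two main theorems determine the order of the achievable factor on regular networks without $4$-cycles.

\begin{theorem}\label{thm-approx}
There is an absolute constant $c_0>0$ such that the following hold for all sufficiently large $\Delta$, for quadratic BNPGs on $\Delta$-regular networks without $4$-cycles.
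\begin{enumerate}
\item[(a)] \prob{ESWC} can be approximated within factor $100(\Delta+1)^{2/3}$ in expected polynomial time.
\item[(b)] If $3$ divides $\Delta$, approximating \prob{ESWC} within factor $c_0\Delta^{2/3}$ is {\nph}. This holds even with zero costs, on bipartite networks whose girth exceeds any given constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D=\Delta+1$, $\eps=D^{-1/3}$ and $g_v^*=\max_tg_v(t)$. Define
\[F_v=\{t:g_v(t)<\eps^2g_v^*/75\},\]
which is a union of at most two intervals. We claim that $|F_v|\le\eps D/2$. Otherwise, the smallest, a median and the largest element of $F_v$ are pairwise at least $\eps D/5$ apart. The three Lagrange basis polynomials for these points have absolute value at most $25\eps^{-2}$ on $[0,D]$. Interpolation then gives $g_v^*<3\cdot25\eps^{-2}\cdot\eps^2g_v^*/75=g_v^*$, a contradiction.

The instance is thus $(1/2,2)$-bounded and has overlap at most $3$. As $1/2<\gamma^*$, Theorem~\ref{thm-exist} provides a veto-free profile for large $\Delta$.

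To bound the costs, interpolate at $0$, $\lfloor D/2\rfloor$ and $D$. Each basis polynomial has derivative of absolute value at most $18/D$ on $[0,D]$, so $c(v)\le54g_v^*/D=54\eps^3g_v^*$. In the veto-free profile, player $v$ therefore has payoff at least
\[(\eps^2/75-54\eps^3)\,g_v^*\ge\eps^2g_v^*/100 .\]
No profile has ESW above $\min_vg_v^*$, and (a) follows.

(b) Apply Theorem~\ref{thm-hard} with $\gamma=1$ and $d=\Delta$, and set all costs to zero. If $F_v\ne\emptyset$, let $g_v(t)=(t-\min F_v)^2$. Otherwise, let $g_v$ be the constant $\Delta^2$. A profile that keeps every count at least $\zeta\Delta$ away from the vetoes has ESW at least $\zeta^2\Delta^2$. If there is no veto-free profile, then in every profile some player $v$ has payoff less than $|F_v|^2\le(\Delta+1)^{4/3}$. The ratio of these two bounds exceeds $\zeta^2\Delta^{2/3}/2$ for large $\Delta$, so we may take $c_0=\zeta^2/2$.
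\end{proof}

\end{document}
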